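\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{A Riccati proof of the one-dimensional placement criterion for indefinite-weight principal eigenvalues with asymmetric Robin parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Schneider, Schneiderov\'a and Zhang for placing a favourable interval in $(0,1)$ so as to minimise the positive principal eigenvalue. As in their theorem, the two Robin parameters are nonnegative and not both zero. The substitution $r=u'/(\lambda u)$ reduces the eigenvalue problem to one scalar equation that is strictly monotone in $\lambda$, and differentiating this equation gives the criterion. No determinant, transfer matrix or shape derivative is needed. Under the same assumptions, the method also proves without rearrangement that every optimal favourable set is an interval, and it determines the set of optimal placements.
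\end{abstract}

\medskip
\noindent\textbf{Keywords:} principal eigenvalue; indefinite weight; asymmetric Robin parameters; Riccati equation

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 34L15, 34B24, 49R05, 92D25.

\section{Introduction}

In the diffusive logistic model, a population living in a heterogeneous habitat persists when its reproductive intensity exceeds the principal eigenvalue of a linear problem with a sign-changing weight \cite{CC89}. For the habitat $(0,1)$, this problem is
\begin{equation}\label{eq:pb}
u''+\lambda m u=0\ \text{ in }(0,1),\qquad u'(0)=\beta_0u(0),\qquad u'(1)=-\beta_1u(1).
\end{equation}
The weight $m$ is the local growth rate, and $\beta_0,\beta_1$ describe the losses at the two ends. An eigenvalue is \emph{principal} if it has an eigenfunction that is positive in $(0,1)$. Throughout, we assume
\[
\kappa>0,\qquad c\in(0,1),\qquad \beta_0,\beta_1\ge0,\qquad \beta_0+\beta_1>0,
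\]
and we write $\ell:=1-c$. The optimisation problem is to minimise the positive principal eigenvalue over measurable weights with
\begin{equation}\label{eq:class}
-1\le m\le\kappa,\qquad \int_0^1m\le\kappa c-\ell .
\end{equation}
The natural candidates are $m_a:=-1+(\kappa+1)\chi_{(a,a+c)}$, where $a\in[0,\ell]$.

The influence of the placement $a$ was studied by Cantrell and Cosner \cite{CC91}, and the Neumann problem was solved by Lou and Yanagida \cite{LY}. For $\beta_0=\beta_1$, Hinterm\"uller, Kao and Laurain \cite{HKL} found the best placement, and Lamboley, Laurain, Nadin and Privat \cite{LLNP} showed by rearrangement that optimal sets are intervals. Jin, Peng and Wang \cite{JPW} consider a related placement problem, with an additive eigenvalue and general Robin conditions.

The closest work is that of Schneider, Schneiderov\'a and Zhang \cite{SSZ}, who allow $\beta_0\ne\beta_1$. Their main result, \cite[Theorem~11]{SSZ}, says that an optimal placement is either an endpoint of $[0,\ell]$ or a zero of an explicit function $g$ along the eigenvalue branch. Their proof reduces a system of six matching conditions to a determinant and identifies it with a transfer-matrix residual. It then shows by a Lagrange identity that the principal zero is simple, locates that zero in a spectral window, and computes a shape derivative.

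The aim of this note is a simpler proof of that theorem. The determinant vanishes at every positive eigenvalue, so the principal one has to be singled out afterwards. We use instead an equation that only the principal eigenvalue satisfies. It says that $r=u'/(\lambda u)$ takes time exactly $c$ to pass from its value at $a$ to its value at $a+c$. This passage time decreases with $\lambda$, and its derivative in $a$ is a difference of two values of one monotone function.

The tools are classical. The passage time is a rescaled Pr\"ufer angle \cite{Pruefer}, and arctangent formulae of this kind are familiar from critical patch sizes \cite{LAW}. Dividing by $\lambda$ to restore monotonicity for a sign-changing weight is an old device of Sturm theory; see \cite{Bocher} and \cite[Chapter~X]{Ince}. Implicit differentiation of a characteristic equation is also the plan of \cite{HKL,SSZ}. The statement of the criterion, the function $g$ and the condition $u_a(a)=u_a(a+c)$ are due to \cite{SSZ}. No result of these works is used in the proofs below.

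Section~\ref{sec:onedim} proves the criterion. Section~\ref{sec:more}, which is not needed for that proof, applies the same functions to two further questions. It reproves the interval reduction \cite[Proposition~6]{SSZ}, and it gives the closed classification of minimisers that \cite{SSZ} leaves open.

We begin with the substitution. Let $u$ be a positive eigenfunction of \eqref{eq:pb} with $\lambda>0$. It cannot vanish at an endpoint, since $u'$ would vanish there too. Hence $r:=u'/(\lambda u)$ is Lipschitz on $[0,1]$, and
\begin{equation}\label{eq:ric}
r'=-m-\lambda r^2\ \text{ a.e.},\qquad r(0)=\beta_0/\lambda,\qquad r(1)=-\beta_1/\lambda .
\end{equation}
Conversely, a Lipschitz solution of \eqref{eq:ric} gives the positive eigenfunction $u=\exp(\lambda\int_0^xr)$. The \emph{reflection} $r(x)\mapsto-r(1-x)$, $m(x)\mapsto m(1-x)$ preserves \eqref{eq:ric} and exchanges $\beta_0$ with $\beta_1$.

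\section{The 1-dimensional placement criterion}\label{sec:onedim}

Write $k=\sqrt\lambda$. Where $m=-1$, equation \eqref{eq:ric} reads $r'=1-\lambda r^2$. For $j=0,1$, its solution with initial value $\beta_j/\lambda$ is
\begin{equation}\label{eq:rj}
r_j(s,\lambda)=\frac{\beta_j+k\tanh ks}{k\,(k+\beta_j\tanh ks)}\ge0,\qquad s\ge0 .
\end{equation}
Where $m=\kappa$, the equation reads $\frac{d}{dx}\Theta(r)=-1$, with the odd increasing function
\[
\Theta(r):=\int_0^r\frac{dt}{\kappa+\lambda t^2}=\frac1{k\sqrt\kappa}\arctan\frac{kr}{\sqrt\kappa}.
\]
Set
\[
h_j(s,\lambda):=\Theta\bigl(r_j(s,\lambda)\bigr),\qquad H(a,\lambda):=h_0(a,\lambda)+h_1(\ell-a,\lambda).
\]
We omit the argument $\lambda$ when it is fixed.

\begin{lemma}\label{lem:char}
Let $a\in[0,\ell]$. A number $\lambda>0$ is a principal eigenvalue for $m_a$ if and only if $H(a,\lambda)=c$.
\end{lemma}

\begin{proof}
On the two outer intervals, \eqref{eq:ric} holds exactly when $r(x)=r_0(x)$ on $[0,a]$ and $r(x)=-r_1(1-x)$ on $[a+c,1]$. On $[a,a+c]$, the function $\Theta(r)$ must then pass from $h_0(a)$ to $-h_1(\ell-a)$ with slope $-1$. All intermediate values lie in the range of $\Theta$, so this is possible exactly when $h_0(a)+h_1(\ell-a)=c$.
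\end{proof}

\begin{lemma}\label{lem:mono}
On $[0,\ell]\times(0,\infty)$ we have $\partial_\lambda H<0$. Each $m_a$ has a unique positive principal eigenvalue $\lambda(a)$, and $a\mapsto\lambda(a)$ is real analytic on $[0,\ell]$.
\end{lemma}

\begin{proof}
The function $z=\partial_\lambda r_j$ satisfies $\partial_sz+2\lambda r_jz=-r_j^2\le0$ and $z(0)=-\beta_j/\lambda^2\le0$, so $z\le0$. Thus the upper limit of the integral defining $h_j$ is nonincreasing in $\lambda$, while the integrand has negative $\lambda$-derivative for $t>0$. Hence $\partial_\lambda h_j\le0$, strictly if $\beta_j>0$, and so $\partial_\lambda H<0$.

As $\lambda\to\infty$, we have $H<\pi/(k\sqrt\kappa)\to0$. As $\lambda\to0$, we have $r_j\ge\beta_j/(\lambda(1+\beta_j))\to\infty$ for an index with $\beta_j>0$, so $H\to\infty$. Therefore $H(a,\cdot)=c$ has exactly one root. Since $H$ is analytic in a neighbourhood of $[0,\ell]\times(0,\infty)$, the implicit function theorem completes the proof.
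\end{proof}

Let $u_a$ be a positive eigenfunction for $\lambda(a)$. Following \cite{SSZ}, put
\[
g(a,\lambda):=(\lambda-\beta_0\beta_1)\tanh\bigl(\sqrt\lambda\,(2a-\ell)\bigr)+\sqrt\lambda\,(\beta_0-\beta_1).
\]

\begin{proposition}[Sign of the derivative]\label{prop:sign}
For every $a\in[0,\ell]$, the four numbers
\[
\lambda'(a),\qquad r_1(\ell-a,\lambda(a))-r_0(a,\lambda(a)),\qquad -g(a,\lambda(a)),\qquad u_a(a)-u_a(a+c)
\]
have the same sign. In particular, they vanish together.
\end{proposition}

\begin{proof}
By the chain rule,
\begin{equation}\label{eq:F}
\partial_sh_j=F(r_j),\qquad F(r):=\frac{1-\lambda r^2}{\kappa+\lambda r^2}=\frac{\kappa+1}{\kappa+\lambda r^2}-1 .
\end{equation}
Differentiating $H(a,\lambda(a))=c$ therefore gives
\[
|\partial_\lambda H|\,\lambda'(a)=F\bigl(r_0(a)\bigr)-F\bigl(r_1(\ell-a)\bigr).
\]
As $F$ is strictly decreasing on $[0,\infty)$, the first two signs agree.

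Next, for any $\lambda>0$, let $T_0=\tanh ka$ and $T_1=\tanh k(\ell-a)$. By \eqref{eq:rj} and the subtraction formula for $\tanh$,
\begin{equation}\label{eq:g}
\begin{aligned}
&k(k+\beta_0T_0)(k+\beta_1T_1)\bigl(r_0(a)-r_1(\ell-a)\bigr)\\
&\qquad=(\lambda-\beta_0\beta_1)(T_0-T_1)+k(\beta_0-\beta_1)(1-T_0T_1)=(1-T_0T_1)\,g(a,\lambda).
\end{aligned}
\end{equation}
This gives the third sign. The fourth follows because $\kappa u_a^2+(u_a')^2/\lambda=u_a^2(\kappa+\lambda r^2)$ is constant on $[a,a+c]$.
\end{proof}

\begin{theorem}[Placement criterion, {\cite[Theorem~11]{SSZ}}]\label{thm:main}
Let $c\in(0,1)$, $\kappa>0$ and $\beta_0,\beta_1\ge0$ with $\beta_0+\beta_1>0$. Put
\[
\mathcal M:=\operatorname*{argmin}_{a\in[0,\ell]}\lambda(a),\qquad
\mathcal C:=\{a\in(0,\ell):g(a,\lambda(a))=0\}.
\]
The set $\mathcal M$ is nonempty and compact, and $\mathcal M\subseteq\{0,\ell\}\cup\mathcal C$. Moreover:
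\begin{itemize}
\item if $\lambda'>0$ on $(0,\ell)$, then $\mathcal M=\{0\}$;
\item if $\lambda'<0$ on $(0,\ell)$, then $\mathcal M=\{\ell\}$;
\item if $\mathcal C=\{a_*\}$, with $\lambda'<0$ on $(0,a_*)$ and $\lambda'>0$ on $(a_*,\ell)$, then $\mathcal M=\{a_*\}$;
\item if $\mathcal C=\{a_*\}$, with $\lambda'>0$ on $(0,a_*)$ and $\lambda'<0$ on $(a_*,\ell)$, then $\mathcal M$ consists of the points of $\{0,\ell\}$ at which $\lambda$ equals $\min\{\lambda(0),\lambda(\ell)\}$.
\end{itemize}
Every $a_*\in\mathcal C$ with $\lambda(a_*)\ne\beta_0\beta_1$ satisfies
\begin{equation}\label{eq:astar}
a_*=\frac{1-c}2+\frac1{2\sqrt{\lambda(a_*)}}\tanh^{-1}\left(\frac{\sqrt{\lambda(a_*)}\,(\beta_1-\beta_0)}{\lambda(a_*)-\beta_0\beta_1}\right).
\end{equation}
If $a_*\in\mathcal C$ and $\lambda(a_*)=\beta_0\beta_1$, then $\beta_0=\beta_1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, $\lambda$ is continuous on $[0,\ell]$, so $\mathcal M$ is nonempty and compact. By Proposition~\ref{prop:sign}, $\mathcal C$ is the set of interior zeros of $\lambda'$, so it contains every interior minimiser. The four cases follow from the mean value theorem. The last two assertions are read off from $g(a_*,\lambda(a_*))=0$.
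\end{proof}

\section{Two further applications of the Riccati equation}\label{sec:more}

\subsection{General weights and the interval reduction}

In \cite{LLNP,SSZ}, the reduction to the weights $m_a$ combines the direct method, the bathtub principle and the equality case of a rearrangement inequality. A single differential inequality can replace all three.

\begin{proposition}[Interval reduction]\label{prop:interval}
Let $m$ satisfy \eqref{eq:class}, and let $\lambda>0$ be a principal eigenvalue for $m$. Then $\lambda\ge\min_{a\in[0,\ell]}\lambda(a)$, with equality if and only if $m=m_a$ a.e.\ for some $a\in\mathcal M$.
\end{proposition}

\begin{proof}
By reflection we may assume $\beta_0>0$. Write $m=-1+(\kappa+1)\eta$, so that $0\le\eta\le1$ and $\int_0^1\eta\le c$. Equation \eqref{eq:ric} becomes
\[
\tfrac{d}{dx}\Theta(r)=(1-\eta)F(r)-\eta .
\]
Let $A=\{r\ge0\}$, $B=\{r<0\}$ and $r_+=\max\{r,0\}$. Define the Lipschitz functions
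\[
s(x):=\int_0^x(1-\eta)\chi_A,\qquad w:=h_0(s)-\Theta(r_+).
\]
Then $w(0)=0$ and $w(1)=h_0(s(1))$. Since $r'=0$ a.e.\ on $\{r=0\}$, we have $r_+'=\chi_Ar'$ a.e., and hence
\begin{equation}\label{eq:w}
w'=\chi_A\Bigl[\eta+(1-\eta)\bigl(F(r_0(s))-F(r)\bigr)\Bigr]\quad\text{a.e.}
\end{equation}
On $A$, the difference $F(r_0(s))-F(r)$ has the sign of $-w$. Thus $w'\ge0$ a.e.\ on $\{w<0\}$, which forces $w\ge0$. In turn, \eqref{eq:w} gives $w'\le\eta\chi_A$. The same argument works with $\{r>0\}$ in place of $A$, so by reflection it applies to $B$. Integrating, we obtain
\begin{equation}\label{eq:AB}
h_0(s_0)\le\int_A\eta,\quad h_1(s_1)\le\int_B\eta,\qquad\text{where }s_0:=\int_A(1-\eta),\quad s_1:=\int_B(1-\eta).
\end{equation}
Since $s_0+s_1=1-\int_0^1\eta\ge\ell$, there is $a\in[0,\ell]$ with $a\le s_0$ and $\ell-a\le s_1$. By \eqref{eq:F} we have $\partial_sh_j>-1$, so
\begin{equation}\label{eq:chain}
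H(a,\lambda)\le h_0(s_0)+h_1(s_1)+s_0+s_1-\ell\le1-\ell=c .
\end{equation}
Lemma~\ref{lem:mono} now gives $\lambda\ge\lambda(a)$.

Suppose that $\lambda$ equals the minimum. Then equality holds in \eqref{eq:chain} and \eqref{eq:AB}. In particular, $s_0+s_1=\ell$, so $\int_0^1\eta=c$, and $w'=\eta\chi_A$ a.e. Hence $\{w=0\}$ is an interval $[0,x_0]$. By \eqref{eq:w}, almost everywhere on $A$ we have $\eta=0$ to the left of $x_0$ and $\eta=1$ to its right. Likewise there is $x_1$ such that, almost everywhere on $B$, we have $\eta=1$ to the left of $x_1$ and $\eta=0$ to its right.

On $[0,x_0]$ we have $r_+=r_0(s)>0$, and on $(x_0,1)$ we have $r_+'=-(\kappa+\lambda r^2)\chi_A$. So $r_+$ stays zero after its first zero $y$, and $A=[0,y]$ up to a null set. Therefore $\eta$ is a.e.\ the characteristic function of $(x_0,\max\{y,x_1\})$, an interval of length $c$. Thus $m=m_{x_0}$ and $x_0\in\mathcal M$. The converse is immediate.
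\end{proof}

\subsection{A closed classification of the minimisers}

Set
\[
\beta^*:=\frac2{c\sqrt\kappa}\arctan\frac1{\sqrt\kappa}.
\]
This is the known threshold for equal parameters, and part (i) below is the result of \cite{HKL}; see also \cite[Theorem~1]{LLNP}. By reflection it suffices to treat $\beta_0\le\beta_1$.

\begin{theorem}\label{thm:class}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] If $\beta_0=\beta_1$, then $\mathcal M$ is $\{0,\ell\}$, $[0,\ell]$ or $\{\ell/2\}$ according as $\beta_0<\beta^*$, $\beta_0=\beta^*$ or $\beta_0>\beta^*$.
\item[(ii)] If $\beta_0<\beta_1$ and $\beta_0\le\beta^*$, then $\mathcal M=\{0\}$.
\item[(iii)] Let $\beta^*<\beta_0<\beta_1$, and let $k_0$ be the unique root of $k_0\sqrt\kappa\tan(k_0\sqrt\kappa\,c/2)=\beta_0$ in $(0,\pi/(c\sqrt\kappa))$. If
\begin{equation}\label{eq:threshold}
(\beta_0\beta_1-k_0^2)\tanh(k_0\ell)>k_0(\beta_1-\beta_0),
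\end{equation}
then $\mathcal M=\mathcal C=\{a_*\}$ with $0<a_*<\ell/2$. Otherwise $\mathcal M=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\beta_0=\beta_1=\beta^*$, then for $k=\beta^*$ we have $r_j\equiv1/k$ and $h_j\equiv c/2$, so $\lambda(a)$ is constant. We exclude this case from now on.

Suppose $\lambda'(a)=0$ for some $a\in[0,\ell]$, and let $k=\sqrt{\lambda(a)}$. By Proposition~\ref{prop:sign}, $r_0(a)=r_1(\ell-a)=:\rho$, so $\Theta(\rho)=c/2$. This reads
\[
\arctan\frac{k\rho}{\sqrt\kappa}=\frac k{\beta^*}\arctan\frac1{\sqrt\kappa},
\]
so $\rho>0$ and $k\rho-1$ has the sign of $k-\beta^*$. By \eqref{eq:rj}, it also has the sign of $\beta_j-k$, and hence that of $\beta_j-\beta^*$, for both $j$. Differentiating $H(a,\lambda(a))=c$ twice gives $|\partial_\lambda H|\,\lambda''(a)=2F'(\rho)(1-k^2\rho^2)$, where $F'(\rho)<0$. Consequently
\begin{equation}\label{eq:second}
\lambda'(a)=0\quad\Longrightarrow\quad\sgn\lambda''(a)=\sgn(\beta_0-\beta^*)=\sgn(\beta_1-\beta^*)\ne0 .
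\end{equation}

Assume first that $\beta_0\le\beta^*$. By \eqref{eq:second} there is no interior minimiser. If $\beta_0=\beta_1$, then $\lambda(0)=\lambda(\ell)$ by reflection. If $\beta_0<\beta_1$, then $r_0(s)<r_1(s)$ for all $s$, as these are distinct solutions of one first-order equation. Hence
\[
H(\ell,\lambda)-H(0,\lambda)=\int_0^\ell\bigl(F(r_0(s))-F(r_1(s))\bigr)\,ds>0,
\]
and so $\lambda(0)<\lambda(\ell)$.

Assume now that $\beta_0>\beta^*$. By \eqref{eq:second}, $\lambda'$ has at most one zero in $[0,\ell]$, and it is negative before such a zero and positive after it. By Proposition~\ref{prop:sign}, $\lambda'(\ell/2)$ has the sign of $\beta_1-\beta_0$. This completes (i), and for (iii) it remains to show that \eqref{eq:threshold} is equivalent to $\lambda'(0)<0$. The function $h_0(0,\cdot)$ is strictly decreasing and equals $c/2$ at $k_0^2$. Using Proposition~\ref{prop:sign} and $H(0,\lambda(0))=c$, we get
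\begin{align*}
\lambda'(0)<0&\iff h_0(0,\lambda(0))>c/2\iff\lambda(0)<k_0^2\\
&\iff H(0,k_0^2)<c\iff h_1(\ell,k_0^2)<h_0(0,k_0^2).
\end{align*}
By \eqref{eq:g}, the last inequality says that $g(0,k_0^2)>0$, which is \eqref{eq:threshold}.
\end{proof}

\section{Conclusion}

For nonnegative Robin parameters that are not both zero, the placement criterion of \cite{SSZ} follows from the equation $H(a,\lambda)=c$ and the signs of the two partial derivatives of $H$. Comparison with the functions $h_j$ reduces general weights to intervals, and a second differentiation at critical points determines all minimisers. The Schr\"odinger-type extension and the higher-dimensional variational statements of \cite{SSZ} are separate results and have not been considered here.

\end{document}
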